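# Spherical Biquadratic Programming Is NP-Hard for Positive Definite Cauchy Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biquadratic Cauchy tensor is determined by two generating vectors, and its positive definiteness can be read off from them. We prove that minimizing its biquadratic form over two unit spheres is nevertheless NP-hard. This holds even when each generating vector consists of distinct positive integers, written in binary, so that the tensor is positive definite and completely positive. Hence, unless P = NP, the smallest M-eigenvalue of such a tensor cannot be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The same holds for the optimal value of the equivalent multilinear model. The proof reduces the clique problem to a choice among the factorizations of a Laguerre polynomial.

## 1 Introduction

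Spherical biquadratic polynomial programming (BPP) is the problem
$$
\lambda_{\min}(\mathcal A)=\min\Big\{f(\mathbf x,\mathbf y)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}x_iy_jx_ky_l\ :\ \|\mathbf x\|=\|\mathbf y\|=1\Big\}.
$$
Its value is the smallest M-eigenvalue of $\mathcal A=(a_{ijkl})$, which governs strong ellipticity in elasticity [12]. In this paper, $\mathcal A$ is a biquadratic Cauchy tensor with generating vectors $\mathbf c\in\mathbb R^m$ and $\mathbf d\in\mathbb R^n$, that is,
$$
a_{ijkl}=\frac1{c_i+c_k+d_j+d_l}.
$$

For general tensors, Ling et al. [9] proved that the BPP is NP-hard. Hillar and Lim [7] proved the same for many related problems. These reductions write a combinatorial instance directly into the entries of a tensor, which leaves room for efficient algorithms on structured classes. In particular, Song and Qi [13] asked for an efficient algorithm for the smallest real eigenvalue of symmetric Hilbert and Cauchy tensors.

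Cauchy tensors are natural candidates for such an algorithm. Chen and Qi [5] characterized their definiteness in the symmetric case. Che et al. [2] treated the biquadratic case and proposed a power method for the extreme M-eigenvalues. Qi et al. [11] showed that a biquadratic Cauchy tensor with positive entries is completely positive.

Recently, Chen, Chen and Qi [3] gave definiteness criteria in terms of $\mathbf c$ and $\mathbf d$. They also studied the convergence to KKT points of the proximal alternating minimization (PAM) algorithm of [4], and reported that it stops within a few iterations on Cauchy instances. None of these works determines whether the global minimum can be computed efficiently. We show that it cannot, unless P = NP.

**Theorem 1.** *Given a graph and an integer $k_0$, one can compute in polynomial time two vectors $\mathbf c,\mathbf d$, each consisting of distinct positive integers, and rational numbers $\lambda_0$ and $\varepsilon_0>0$ with the following property. The positive definite Cauchy tensor $\mathcal A$ generated by $\mathbf c,\mathbf d$ satisfies*

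* *$\lambda_{\min}(\mathcal A)\le\lambda_0-\varepsilon_0$ if the graph has a clique of $k_0$ vertices;*
* *$\lambda_{\min}(\mathcal A)\ge\lambda_0+\varepsilon_0$ otherwise.*

To the best of our knowledge, this is the first hardness result for positive definite Cauchy tensors. It gives a negative answer to the biquadratic version of the question in [13] for Cauchy tensors. The hard instances are principal subtensors of the single infinite Hilbert tensor $1/(i+j+k+l)$. All numbers are written in binary and the gap is exponentially small, so the theorem concerns high-accuracy computation.

A Cauchy tensor has only $m+n$ parameters, so a graph cannot be written into its entries. The proof has three other ingredients.

(1) We construct Cauchy tensors for which the BPP reduces to minimizing an energy over the factorizations of a Laguerre polynomial. The energy depends linearly on an auxiliary polynomial that we may choose (Theorem 2).

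(2) We expand this energy exactly into interactions among the zeros of one factor. The interactions at a zero are determined, to very high accuracy, by the Taylor expansion of the auxiliary polynomial at one point of the unit circle (Lemmas 2 and 3).

(3) By prescribing these expansions, we single out exponentially many factorizations of almost equal energy and then impose logical implications on them (Lemmas 6 and 7).

Section 2 collects preliminaries. Sections 3 and 4 carry out steps (1) and (2). Section 5 constructs the polynomials needed in step (3), and Section 6 proves Theorem 1. Section 7 lists open questions.

## 2 Preliminaries

We write $[G]=\{1,\dots,G\}$. By [3, Theorem 2], a biquadratic Cauchy tensor is positive definite if and only if $c_i+d_j>0$ for all $i,j$ and each generating vector has distinct entries.

For functions on $[0,\infty)$, put
$$
\langle p,q\rangle=\int_0^\infty pq\,e^{-t}dt,\qquad \|p\|_2=\langle p,p\rangle^{1/2},\qquad \|p\|_*=\sup_{t\ge0}|p(t)|e^{-t/8}.
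$$
Then $\|pq\|_2\le2\|p\|_*\|q\|_*$. Let $D=d/dt$ and $(Wp)(t)=\int_0^tp$. The operator $W$ has norm at most $8$ with respect to $\|\cdot\|_*$.

Let $c_i=\frac14-\alpha_i$ and $d_j=\frac14-\beta_j$ with $0\le\alpha_i,\beta_j<\frac18$. The usual integral representation [3, 5] becomes
$$
f(\mathbf x,\mathbf y)=\|pq\|_2^2,\qquad p=\sum_ix_ie^{\alpha_it},\quad q=\sum_jy_je^{\beta_jt}.\tag{1}
$$

The Laguerre polynomials $L_j$ are orthonormal for $\langle\cdot,\cdot\rangle$ and satisfy [14, Chapter 5]
$$
(1-W)L_j=L_{j+1},\qquad (j+1)L_{j+1}=(2j+1-t)L_j-jL_{j-1}.\tag{2}
$$
If $L_N(t_0)=0$, the Christoffel–Darboux formula gives
$$
\frac{L_N(t)}{t-t_0}=-\frac1N\sum_{j=1}^N\frac{L_{N-j}(t_0)}{L_{N-1}(t_0)}L_{N-j}(t).\tag{3}
$$

The polynomial $L=(-1)^NN!\,L_N$ is monic, with integer coefficients and simple zeros. Let $Z\subset(0,4)$ be the set of its zeros divided by $N$. For $S\subseteq Z$, put
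$$
P_S(t)=\prod_{r\in S}(t-Nr),\qquad Q_S=L/P_S,\qquad \Pi_S(\rho)=\prod_{r\in S}(\rho-r).
$$

The function $t^{1/2}e^{-t/2}L_N$ solves $u''+\big(\frac{2N+1}{2t}+\frac1{4t^2}-\frac14\big)u=0$. For $N\ge3$, the coefficient lies in $[\frac14,1]$ on $[N,2N]$. By Sturm comparison, the points of $Z\cap[1,2]$ are at least $\pi/N$ apart, and every closed subinterval of $[1,2]$ of length $2\pi/N$ contains one.

We also use three standard estimates, each with constants $2^{N^{O(1)}}$. On polynomials of degree at most $N$, the norms $\|\cdot\|_2$ and $\|\cdot\|_*$ are equivalent to the coefficient norm. The coefficient norm is multiplicative up to such a constant. The distances between zeros of $L$ are at least the reciprocal of such a constant. For the last two, see [10].

## 3 Cauchy tensors and factorizations of a Laguerre polynomial

Let $N=\mu+\nu$. For a polynomial $b(w)=\sum_{k=1}^Jb_kw^k$ and a set $S\subset Z$ with $|S|=\mu$, define the energy
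$$
\Phi_b(S)=-\big\langle L,\ P_S\cdot b(W)Q_S\big\rangle .
$$

**Theorem 2.** *There is an absolute constant $J_0$ with the following property. Let $J\ge J_0$ and $\mu,\nu>J^4$. Let $b$ have rational coefficients with $|b_k|\le1$, and let $\varepsilon\in(0,1)$ be rational. In time polynomial in $N$ and the lengths of $b$ and $\varepsilon$, one can compute a positive definite $(\mu+1)\times(\nu+1)$ Cauchy tensor $\mathcal A$ with positive rational generators, and rational numbers $\gamma_1>0$ and $\gamma_0$, such that*
$$
\Big|\gamma_1\lambda_{\min}(\mathcal A)-\gamma_0-\min_{|S|=\mu}\Phi_b(S)\Big|\le\varepsilon .
$$

The generators must meet two competing requirements. They should behave like an arithmetic progression, so that all factorizations tie before $b$ is introduced. Their first two entries should almost coincide, so that the Euclidean norm is determined by one coordinate. The next lemma reconciles these requirements. Its use of square nodes is borrowed from constructions of polynomials with a high-order zero, as in [1].

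**Lemma 1.** *For $J\ge J_0$ and $\mu>J^4$, one can compute in time polynomial in $\mu$ a monic rational polynomial $\Gamma_\mu$ of degree $\mu$ such that*
$$
\deg\Big(\Gamma_\mu(\xi)-\prod_{i=1}^\mu(\xi-i)\Big)<\mu-J,\qquad \Gamma_\mu(0)=0,
$$
*and $\Gamma_\mu(i-\frac13)\Gamma_\mu(i+\frac13)<0$ for $2\le i\le\mu$.*

*Proof.* Put $\omega_k=2(-1)^k\binom{2J}{J+k}/\binom{2J}J$ and
$$
\omega(\xi)=\frac1{J^2}\sum_{l=1}^{J^2}\sum_{k=1}^J\frac{\omega_k}{\xi-1-lk^2}.
$$
If $\deg\phi<J$, the central difference of order $2J$ annihilates $k\mapsto\phi(1+lk^2)$. Thus $\phi(1)+\sum_k\omega_k\phi(1+lk^2)=0$, and hence $\frac1{\xi-1}+\omega(\xi)=O(\xi^{-J-1})$ at infinity.

For fixed $k$, the poles $1+lk^2$ are distinct integers in $[2,\mu]$. Since $|\omega_k|\le2$, we have $|\omega(\xi)|=O(J^{-1}\log J)\le\frac1{100}$ at $\xi=0$ and at $\xi=i\pm\frac13$, if $J_0$ is large. Define
$$
\Gamma_\mu(\xi)=\Big[1+\frac1{1-\omega(0)}\Big(\frac1{\xi-1}+\omega(\xi)\Big)\Big]\prod_{i=1}^\mu(\xi-i).
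$$
The bracket vanishes at $0$ and is positive at $i\pm\frac13$ for $i\ge2$. All assertions follow. ∎

*Proof of Theorem 2.* In this proof, the constants in $O(\cdot)$ are at most $2^{N^{O(1)}}$ and do not depend on $h$. Let $h$ be the largest power of $\frac14$ below $\varepsilon^22^{-N^c}$, for a large absolute constant $c$. Put $\eta=h^{J+1/2}$.

*Step 1: the generators.* Consider the polynomials
$$
h^\mu\Gamma_\mu(\xi/h)\qquad\text{and}\qquad h^\nu\Gamma_\nu(\xi/h)+\eta\sum_{k=1}^Jb_k\xi^{\nu-k}.
$$
Both vanish at $0$. Since $\eta h^{-k}\le\sqrt h$ for $k\le J$, the sign changes in Lemma 1 persist. So each polynomial has one root in every interval $h(i-\frac13,i+\frac13)$, for $i$ from $2$ to its degree.

Let $\alpha_i$ and $\beta_i$, respectively, be rational points of these intervals within $h^{J+2}$ of the roots. Put $\alpha_0=\beta_0=0$ and $\alpha_1=\beta_1=h^{J+2}$. The generators $c_i=\frac14-\alpha_i$ and $d_j=\frac14-\beta_j$, indexed from $0$, define a positive definite Cauchy tensor. Set
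$$
\Xi=\prod_{i=1}^\mu(\xi-\alpha_i),\qquad\Theta=\prod_{j=1}^\nu(\xi-\beta_j),\qquad\Delta_k=\prod_{i=1}^k(\xi-ih).
$$

Write $\Xi=\xi^\mu+\sum_ke_k\xi^{\mu-k}$ and define
$$
R_\Xi=\Big(1+\sum_ke_kW^k\Big)^{-1},\qquad U(\Xi)=\{p:\Xi(D)p=\mu!\}.
$$
Since $\Xi(D)=D^\mu R_\Xi^{-1}$, the operator $R_\Xi$ maps the monic polynomials of degree $\mu$ bijectively onto $U(\Xi)$. We use the same notation for $\Theta$ and $\Delta_k$.

By the Neumann series, all these operators equal $1+O(h)$ in the operator norm of $\|\cdot\|_*$. Lemma 1 gives the sharper relations
$$
R_\Xi=R_{\Delta_\mu}+O(h^{J+1}),\qquad R_\Theta=R_{\Delta_\nu}-\eta\,b(W)+O(h^{J+1}).\tag{4}
$$

*Step 2: locating the minimizers.* For monic $P,Q$ of degrees $\mu,\nu$, let
$$
E(P,Q)=\|R_\Xi P\cdot R_\Theta Q\|_2^2,\qquad E_0(P,Q)=\|R_{\Delta_\mu}P\cdot R_{\Delta_\nu}Q\|_2^2 .
$$
We have $\|P\|_*\|Q\|_*=O(\|PQ\|_2)$. By orthogonality,
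$$
E(P,Q)=(1+O(h))\big(N!^2+\|PQ-L\|_2^2\big).\tag{5}
$$
Hence $E$ attains its minimum, and every minimizer satisfies $PQ=L+O(\sqrt h)$. Then $PQ$ changes sign within $O(\sqrt h)$ of each zero of $L$. Therefore, for some $S$,
$$
P=P_S+O(\sqrt h),\qquad Q=Q_S+O(\sqrt h).\tag{6}
$$
For every pair satisfying (6), relation (4) yields
$$
E(P,Q)=E_0(P,Q)+2\eta\,\Phi_b(S)+O(h^{J+1}).\tag{7}
$$

*Step 3: all factorizations tie for $E_0$.* The set $U(\Delta_k)$ consists of the polynomials in $e^{ht}$ of degree at most $k$ with constant term $(-h)^{-k}$. Thus $U(\Delta_\mu)U(\Delta_\nu)\subseteq U(\Delta_N)$, and
$$
E_0(P,Q)\ge E_*:=\min\{\|F\|_2^2:F\in U(\Delta_N)\}.
$$
The number $E_*$ is the value of a rational linear least-squares problem.

The argument for (5), applied to a single factor, shows that the minimizer $F$ satisfies $\|F-L\|_*=O(\sqrt h)$. So $F$ has zeros $t_r=Nr+O(\sqrt h)$ for $r\in Z$. Comparing constant terms gives
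$$
F=\prod_{r\in Z}\frac{e^{h(t-t_r)}-1}h .
$$
For any $S$ of size $\mu$, the partial products over $S$ and $Z\setminus S$ lie in $U(\Delta_\mu)$ and $U(\Delta_\nu)$. They are within $O(\sqrt h)$ of $P_S$ and $Q_S$ in the norm $\|\cdot\|_*$. Hence, for every $S$, some pair satisfying (6) has $E_0=E_*$. With (7), this proves
$$
\min E=E_*+2\eta\min_S\Phi_b(S)+O(h^{J+1}).\tag{8}
$$

*Step 4: the spherical constraints.* Put $\bar x=\mu!/\Xi(0)$ and $\bar y=\nu!/\Theta(0)$. By homogeneity and density, $\lambda_{\min}(\mathcal A)$ is the infimum of $f/(\|\mathbf x\|^2\|\mathbf y\|^2)$ subject to $x_0=\bar x$ and $y_0=\bar y$. In (1), these conditions say that $p=R_\Xi P$ and $q=R_\Theta Q$ with $P,Q$ monic. Then $f=E(P,Q)$.

The derivatives of $p$ at $0$ up to order $\mu$ are $O(\|P\|_*)$. For $i\ge2$, apply $\prod_{k\ne i}(D-\alpha_k)$ to $p$ at $0$, and use $|\alpha_i-\alpha_k|\ge h/3$. This gives $x_i=O(h^{-\mu}\|P\|_*)$. The same bound follows for $x_0+x_1=p(0)-\sum_{i\ge2}x_i$.

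Since $1/\bar x=O(h^{\mu+J+1})$, we obtain $\|\mathbf x\|=\sqrt2|\bar x|\big(1+O(h^{J+1}\|P\|_*)\big)$, and similarly for $\mathbf y$. The quantities $\|P\|_*$, $\|Q\|_*$ and their product are all $O(\sqrt E)$. Therefore
$$
\|\mathbf x\|\,\|\mathbf y\|=2|\bar x\bar y|\big(1+O(h^{J+1}\sqrt E)\big).
$$
For $C>0$, the function $\sqrt E/(1+C\sqrt E)$ increases with $E$. Since $\min E=O(1)$, it follows that
$$
4\bar x^2\bar y^2\lambda_{\min}(\mathcal A)=\min E+O(h^{J+1}).
$$
Combine this with (8) and divide by $2\eta$. The error is $O(\sqrt h)\le\varepsilon$. ∎

## 4 An exact expansion of the energy

From now on we use the variables $s$, $w=1-s$ and $z=1/w$, and the derivation
$$
\partial=w^2\frac d{dw}=-\frac d{dz}.
$$
For $g=\sum_jg_js^j$, put $\|g\|_1=\sum_j|g_j|$. Then $\deg\partial g\le\deg g+1$ and $\|\partial g\|_1\le4(\deg g)\|g\|_1$.

Define $u_j(\rho,\tau)$ by $u_0=0$, $u_1=1$ and
$$
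(1-j\tau)u_{j+1}=\big(2-\rho-(2j-1)\tau\big)u_j-\big(1-(j-1)\tau\big)u_{j-1}.\tag{9}
$$
Let $T_\tau g(\rho)=\sum_jg_ju_j(\rho,\tau)$ and $T=T_{1/N}$. For $|S|=\mu$ and $\deg g+\mu\le N$, define
$$
H_g(S)=\sum_{k=0}^{\mu-1}\frac{N^{-k}}{2\pi\mathrm i}\oint(T\partial^kg)(\rho)\,\frac{\Pi_S^{(k+1)}(\rho)}{(k+1)!\,\Pi_S(\rho)}\,d\rho,\tag{10}
$$
where the contour surrounds $S$. The term $k=0$ equals $\sum_{r\in S}Tg(r)$. The fraction in (10) is the elementary symmetric function of degree $k+1$ in the numbers $1/(\rho-r)$, $r\in S$. Its modulus is therefore at most $(\mu/\operatorname{dist}(\rho,S))^{k+1}$.

**Lemma 2.** *Let $\deg g+\mu\le N$, and write $g=e_0+e_1w+\partial b$, where $b$ is a polynomial in $w$ without constant term. Then $\Phi_b(S)-\frac{N!^2}NH_g(S)$ does not depend on $S$. For rational $g$, this constant is rational and can be computed in polynomial time.*

*Proof.* Integration by parts gives $tW-Wt=W^2$, and hence $t\,b(W)-b(W)\,t=(\partial b)(W)$. Iterating,
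$$
P_S\cdot b(W)Q_S=\sum_{k=0}^\mu\frac1{k!}(\partial^kb)(W)\big[P_S^{(k)}Q_S\big].
$$
The term $k=0$ is $b(W)L$, which does not depend on $S$. For $k\ge1$, partial fractions give
$$
P_S^{(k)}Q_S=N^{1-k}\sum_{r\in S}\frac{\Pi_S^{(k)}(r)}{\Pi_S'(r)}\,\frac L{t-Nr}.
$$
By (2), $u_j(r,1/N)=L_{N-j}(Nr)/L_{N-1}(Nr)$ for $r\in Z$. So (2) and (3) imply
$$
\Big\langle L,(1-W)^j\frac L{t-Nr}\Big\rangle=-\frac{N!^2}Nu_j(r,1/N),\qquad0\le j\le N .
$$
Evaluating (10) by residues, we obtain $\Phi_b(S)=-\langle L,b(W)L\rangle+\frac{N!^2}NH_{\partial b}(S)$.

Finally, $H_1=0$. Also, $T\partial^kw=k!\,Tw^{k+1}$ has degree $k$ in $\rho$. The residue at infinity then shows that $H_w(S)$ is an explicit rational number independent of $S$. ∎

**Lemma 3.** *Let $g$ be a real polynomial of degree at most $d$, and put $\sigma=1/(2d^3)$.*

*(i) For $0<\theta<\pi$, we have $T_0g(2-2\cos\theta)=\operatorname{Im}g(e^{\mathrm i\theta})/\sin\theta$.*

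*(ii) On the complex region $\operatorname{dist}(\rho,[0,4])\le\sigma$, $|\tau|\le\sigma$, the function $T_\tau g(\rho)$ is holomorphic and bounded by $2d\|g\|_1$.*

*(iii) Suppose that $g$ minus a real constant vanishes to order at least $\ell$ at $e^{\mathrm i\theta}$, where $0<\theta<\pi$. Put $\rho_*=2-2\cos\theta$. If $|\rho-\rho_*|,|\tau|\le\epsilon\le\sigma$, then*
$$
|T_\tau g(\rho)|\le2d\|g\|_1(\epsilon/\sigma)^{\ell/2}.
$$

*Proof.* For $\rho_*=2-2\cos\theta\in[0,4]$, rewrite (9) as
$$
u_{j+1}-2\cos\theta\,u_j+u_{j-1}=v_j,\tag{11}
$$
where $v_j=j\tau u_{j+1}-\big(\rho-\rho_*+(2j-1)\tau\big)u_j+(j-1)\tau u_{j-1}$. Put $U_j=\sin j\theta/\sin\theta$. Then $u_j=U_j+\sum_{i=1}^{j-1}U_{j-i}v_i$, which gives (i).

Let $|\rho-\rho_*|,|\tau|\le\sigma$ and $M=\max_{j\le d}|u_j|$. We have $|U_j|\le j$, and $|v_i|\le4i\sigma M$ for $i<d$. Hence $M\le d+\frac23d^3\sigma M$, which gives (ii).

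For (iii), expand $u_j$ at $(\rho_*,0)$. Each Taylor coefficient of total degree $i$ has the form $p_+(j)e^{\mathrm ij\theta}+p_-(j)e^{-\mathrm ij\theta}$, where $p_\pm$ are polynomials of degree at most $2i$. This follows by induction from (11). Forming $v_j$ raises the degree by at most one, and solving the recurrence raises it by one more, since $e^{\pm\mathrm i\theta}$ are simple characteristic roots.

Subtracting a constant from $g$ does not change $T_\tau g$. After that subtraction, $\sum_jg_jj^ke^{\pm\mathrm ij\theta}=0$ for $k<\ell$. So all Taylor terms of $T_\tau g$ of degree less than $\ell/2$ vanish. The Schwarz lemma on complex lines through $(\rho_*,0)$, together with (ii), proves (iii). ∎

## 5 Polynomials with prescribed local expansions

Fix an integer $G\ge4$ and put $K=40G$. The symbol $\mathsf p$ denotes a bound $G^c$, where the absolute constant $c$ may change between occurrences.

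For $0\le a\le G$, define
$$
\rho_a=\frac32+\frac a{4G}=2-2\cos\theta_a,\qquad s_a=e^{\mathrm i\theta_a},\qquad z_a=\frac1{1-s_a},
$$
with $0<\theta_a<\pi$. Then $\frac18\le\cos\theta_a\le\frac14$. We write $g\equiv_a\tilde g$ if $g-\tilde g$ vanishes to order at least $K$ at $s_a$.

We want the term $k=0$ in (10) to have minima at the points $\rho_a$, while the other terms are negligible there. By Lemma 3, the second requirement is met if $g$ is locally affine in $z$ with real slope. From here on, a subscript on $g$ labels a polynomial.

**Lemma 4.** *There are real polynomials $g_0,\varphi_a,\zeta_a$, for $0\le a\le G$, whose degrees and norms are at most $\mathsf p$, such that*
$$
g_0\equiv_as_a-\rho_a\cos\theta_a\,(z-z_a),\qquad\varphi_a\equiv_a\mathrm i,\qquad\zeta_a\equiv_az_a-z,
$$
*and $\varphi_a\equiv_{a'}0$, $\zeta_a\equiv_{a'}0$ for $a'\ne a$. Moreover,*
$$
T_0g_0(\rho)\ge1+\min_a(\rho-\rho_a)^2/\mathsf p\qquad(0\le\rho\le4).\tag{12}
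$$

*Proof.* We use peak functions, in the spirit of classical boundary interpolation. Call the points $s_a,\bar s_a$ *nodes*; they are at least $1/\mathsf p$ apart. Call a rational function *tame* if it is bounded by $\mathsf p$ on $|s|\le1+1/\mathsf p$. Put $\phi^*(s)=\overline{\phi(\bar s)}$ and $\rho(s)=2-s-1/s$. The closed unit disc corresponds to $\operatorname{Re}z\ge\frac12$.

We first construct tame functions with the required properties. The construction has a large parameter $M$ and a small parameter $\delta$. Until they are fixed, the bounds $\mathsf p$ do not depend on them.

*Step 1: cutoffs.* For a node $\omega$, put
$$
\beta_\omega=\frac{z-z(\omega)}{z-z(\omega)+\delta}.
$$
Then define
$$
B_a=\prod_{\omega\ne s_a}\beta_\omega^K,\qquad\chi_a^0=(1-\beta_{s_a})\frac{B_a}{B_a(s_a)},\qquad\chi_a=\big(1-(1-\chi_a^0)^K\big)^2.
$$
We have $\chi_a\equiv_a1$. Also, $\chi_a$ vanishes at $s=1$, and to order $2K$ at the other nodes.

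On the disc,
$$
|\beta_\omega|\le\min\{1,|z-z(\omega)|/\delta\},\qquad|1-\beta_\omega|\le\min\{1,\delta/|z-z(\omega)|\}.
$$
Because the nodes are separated, $|1-\beta_{s_a}|\,|1-B_a/B_a(s_a)|\le\mathsf p\delta$. Thus $|1-\chi_a^0|\le1+1/K$ for small $\delta$, and
$$
|\chi_a|\le\mathsf p\,\min\{1,\delta/|z-z_a|\}^2\,|B_a|\qquad(|s|\le1).\tag{13}
$$

*Step 2: the local models.* Let
$$
A_a=-\rho_a\cos\theta_a\,(z-z_a)-(s-s_a)=\frac{(s-s_a)(s-s_a')}{1-s},
$$
where $s_a'=1+(1-\bar s_a)\cos\theta_a$ has real part greater than $1.1$. On the circle $s=e^{\mathrm i\theta}$ we have $dz/d\theta=-\mathrm i/\rho$. Hence, at $\theta_a$,
$$
\frac{dA_a}{d\theta}=\sin\theta_a,\qquad\operatorname{Im}\frac{d^2A_a}{d\theta^2}=\Big(1-\frac{2\cos\theta_a}{\rho_a}\Big)\sin\theta_a\ge\frac23\sin\theta_a .
$$
Put
$$
F_0=3G+5+\sum_{j=0}^G\frac2{\rho(s)-\rho_j},\qquad E_a=F_0-\frac1{A_a}.
$$
Since $d\rho/d\theta=2\sin\theta$, the poles at $s_a$ cancel. Since $F_0$ is real on the circle, $\operatorname{Im}E_a(s_a)\ge\frac13$. The only poles of $E_a$ in $|s|\le1.1$ are simple poles at the other nodes.

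*Step 3: gluing.* Let $e_a=E_a(s_a)-s_a/10$ and
$$
Y_a=\frac1{1/e_a-\mathrm iM(z-z_a)},\qquad\tilde E=\frac s{10}+\sum_a(Y_a+Y_a^*).
$$
On the disc, $\operatorname{Im}Y_a\ge0$, $|Y_a|\le\mathsf p\min\{1,1/(M|z-z_a|)\}$ and $|Y_a'|\le\mathsf pM$. In particular, $|E_a(s_a)-\tilde E(s_a)|\le\mathsf p/M$. Define
$$
V_a=\chi_a(E_a-\tilde E),\qquad E=\tilde E+\sum_a(V_a+V_a^*).
$$
Then $E=E^*$, and $E\equiv_aE_a$ for every $a$.

We bound $V_a$ on the disc using (13). At a point whose nearest node is $s_a$, we have $|E_a-\tilde E|\le\mathsf p(1/M+M|s-s_a|)$. At a point whose nearest node is $\omega\ne s_a$, we have $|E_a-\tilde E|\le\mathsf p/|s-\omega|$ and $|\chi_a|\le\mathsf p\delta|s-\omega|$. In both cases,
$$
|V_a|\le\mathsf p(1/M+M\delta).
$$
The region $\Sigma=\{|s|\le1.05,\ |\operatorname{Im}s|\le\frac12\}$ has a fixed positive distance from all nodes. There the definitions give $|E-s/10|\le\mathsf p(1/M+\delta)$.

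Now fix $M$, and then $1/\delta$, as sufficiently large powers of $G$. We obtain

* $|E-s/10-\sum_aY_a|\le\frac1{80}$ on the upper half-disc;
* $|E-s/10|\le\frac1{400}$ on $\Sigma$.

These bounds imply
$$
\operatorname{Im}E(s)\ge\operatorname{Im}s/20\qquad(|s|\le1,\ \operatorname{Im}s\ge0).\tag{14}
$$
For $\operatorname{Im}s\ge\frac14$, use the first bound. For $\operatorname{Im}s\le\frac14$, the second bound and Cauchy's estimate give $|E'-\frac1{10}|\le\frac1{20}$, and $E$ is real on the real axis.

The functions $\beta_\omega$ and $Y_a$ are tame, and a tame function is $\mathsf p$-Lipschitz near the disc. So the bounds on $|\beta_\omega|$ and $|1-\chi_a^0|$ persist, up to an error $1/(GK)$, on a disc of radius $1+1/\mathsf p$. It follows that $\chi_a$ and $E$ are tame.

*Step 4: inversion.* Let $F=F_0-E$. On the upper half-disc, $\operatorname{Im}\rho(s)\ge0$ and hence $\operatorname{Im}F_0\le0$. By (14) and symmetry, $|F|\ge\frac1{80}$ at the points of the disc with $|\operatorname{Im}s|\ge\frac14$. At its other points, $|2/(\rho(s)-\rho_j)|\le3$, so $\operatorname{Re}F\ge1$.

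Within $1/\mathsf p$ of a node the pole of $F$ dominates, and elsewhere near the disc $F$ is $\mathsf p$-Lipschitz. Therefore $1/F$ is tame. Also $1/F\equiv_aA_a$, because $F-1/A_a=E_a-E$. On the upper semicircle,
$$
\operatorname{Im}\frac1F=\frac{\operatorname{Im}E}{|F|^2}\ge\sin\theta\,\min_a(\rho-\rho_a)^2/\mathsf p .\tag{15}
$$
The tame functions
$$
s+1/F,\qquad\mathrm i\chi_a+(\mathrm i\chi_a)^*,\qquad(z_a-z)\chi_a+\big((z_a-z)\chi_a\big)^*
$$
have real Taylor coefficients and the local expansions required of $g_0,\varphi_a,\zeta_a$.

*Step 5: passing to polynomials.* Truncate their Taylor series at degree $d$. On a disc of radius $1+1/\mathsf p$, the error is at most $\mathsf pe^{-d/\mathsf p}$. Restore the expansions of order $K$ at the nodes by Hermite interpolation. This multiplies the error by at most $2^{\mathsf p}$, so a sufficiently large power $d$ of $G$ makes it smaller than any prescribed $2^{-\mathsf p}$.

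The error is real on the real axis and vanishes at least twice at each node. On the upper semicircle, its imaginary part is therefore at most half of the right side of (15) in modulus. Lemma 3(i) now gives (12). ∎

## 6 NP-hardness of the Cauchy BPP

Choose an integer $J$ with $J_0\le J\le\mathsf p$ that bounds the degrees of $g_0$, $\zeta_a$ and $\varphi_a\zeta_a^l$ for $l\le G$. Put
$$
\mu=J^4+G,\qquad d=J+\mu,\qquad\sigma=1/(2d^3).
$$
Finally, let $N$ be a sufficiently large fixed power of $G$. No bound $\mathsf p$ depends on $N$, so we may assume that each of them is at most $N^{1/100}$. All sets $S\subset Z$ at which $H_g$ is evaluated have size $\mu$.

Call $I_a=[\rho_a-N^{-1/3},\rho_a+N^{-1/3}]$ the $a$-th *window*. If $S$ lies in the union of the windows, take as contour in (10) the circles $|\rho-\rho_a|=2N^{-1/3}$. Let $H_g^{a,k}(S)$ be the contribution of the $a$-th circle to the $k$-th term.

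**Lemma 5.** *Let $g$ be a real polynomial of degree at most $J$.*

*(i) For every $S$, we have $|H_g(S)-\sum_{r\in S}Tg(r)|\le\mathsf p\|g\|_1/N$. In particular, $|H_g(S)|\le\mathsf p\|g\|_1$.*

*(ii) Let $S$ lie in the windows. Suppose that $\partial^kg$ minus a real constant vanishes to order at least $K-k$ at $s_a$, which is no condition if $k\ge K$. Then*
$$
|H_g^{a,k}(S)|\le\mathsf p\|g\|_1N^{-K/8}2^{-k}.
$$

*Proof.* We have $\|\partial^kg\|_1\le(4d)^k\|g\|_1$ for $k<\mu$. For (i), take the contour at distance $\sigma$ from $[0,4]$. By Lemma 3(ii), the $k$-th term of (10) is at most $\mathsf p\|g\|_1(\mathsf p/N)^k$.

For (ii), note that $2N^{-1/3}/\sigma\le N^{-1/4}$. Lemma 3 gives
$$
|H_g^{a,k}(S)|\le N^{-k}\cdot2N^{-1/3}\cdot2d(4d)^k\|g\|_1N^{-(K-k)/8}\cdot(\mu N^{1/3})^{k+1}.
$$
The right side equals $4d\mu\|g\|_1N^{-K/8}(4d\mu N^{-13/24})^k$. ∎

Fix $\kappa\in[G]$. For $a\in[G]$, let $r_a$ be the first point of $Z$ to the right of $\rho_a$. Let $S_0$ consist of the first $\mu-\kappa$ points of $Z$ to the right of $\rho_0$. By Section 2, all these points lie within $\mathsf p/N$ of the centres of their windows. Call the sets
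$$
S_X=S_0\cup\{r_a:a\in X\},\qquad X\subseteq[G],\quad|X|=\kappa,
$$
*admissible*. We first give them almost equal energy, lower than that of every other set.

**Lemma 6.** *There are a real polynomial $g_1$ with $\deg g_1\le J$ and $\|g_1\|_1\le\mathsf p$, and a number $H_*$, such that*

* *$|H_{g_1}(S)-H_*|\le\mathsf pN^{-5G}$ for every admissible $S$;*
* *$H_{g_1}(S)\ge H_*+N^{-3}$ for every other $S$.*

*Proof.* Let $\rho_0^-$ and $\rho_0^+$ be the midpoints of the two gaps of $Z$ adjacent to $S_0$. For $a\ge1$, let $\rho_a^-=\rho_a^+=r_a$. We seek
$$
g_1=g_0+\sum_{a=0}^G(v_a\varphi_a+v_a'\zeta_a)
$$
such that $\psi=Tg_1$ satisfies $\psi(\rho_a^-)=1$ and $\psi[\rho_a^-,\rho_a^+]=0$ for every $a$. The bracket is a divided difference, read as a derivative when the points coincide.

This is a square linear system for $v_a,v_a'$. Replace $T$ by $T_0$ and $\rho_a^\pm$ by $\rho_a$. By Lemma 3(ii) and Cauchy's estimate, the coefficients and the right side change by at most $\mathsf p/N$.

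The new system has the zero solution, since $T_0g_0$ attains its minimum $1$ at each $\rho_a$. Its matrix is block diagonal, with bounded triangular $2\times2$ blocks. Their diagonal entries are $1/\sin\theta_a$ and $1/(2\rho_a\sin^2\theta_a)$. Hence the original system has a solution of size at most $\mathsf p/N$.

Consequently, $\psi$ is within $\mathsf p/N$ of $T_0g_0$ in $C^2[0,4]$. By (12) and the bound $|(T_0g_0)'''|\le\mathsf p$, we have

* $\psi\ge1-\mathsf p/N$ on $[0,4]$;
* $\psi\ge1+N^{-2/3}/\mathsf p$ outside the windows;
* $\psi''\ge1/\mathsf p$ in the windows.

Thus on $I_a$, the function $\psi-1$ equals $(\rho-\rho_a^-)(\rho-\rho_a^+)$ times a factor of at least $1/\mathsf p$. By the spacing of $Z$, we have $\psi\le1-N^{-2}/\mathsf p$ on $S_0$ and $\psi(r_a)=1$. At all remaining points of $Z$, we have $\psi\ge1+N^{-2}/\mathsf p$.

Put $H_*=\kappa+\sum_{r\in S_0}\psi(r)\le\mu$. Then $\sum_{r\in S}\psi(r)$ equals $H_*$ for admissible $S$, and is at least $H_*+N^{-2}/\mathsf p$ otherwise.

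To order $K$ at $s_a$, the polynomial $g_1$ is a constant plus a real multiple of $z$. So if $S$ lies in the windows, Lemma 5(ii) applies to all $a$ and all $k\ge1$. This proves both claims for such $S$. If $S$ has a point outside the windows, Lemma 5(i) gives
$$
H_{g_1}(S)\ge\mu+N^{-2/3}/\mathsf p-\mathsf p/N\ge H_*+N^{-3}.\qquad∎
$$

Next we introduce implications. For $a,a'\in[G]$, define
$$
\pi_{aa'}(X)=\prod_{j\in X\setminus\{a\}}\frac{r_{a'}-r_j}{r_a-r_j}\quad\text{if }a\in X,\qquad\pi_{aa'}(X)=0\quad\text{if }a\notin X .
$$
Thus $\pi_{aa}$ is the indicator of $a\in X$. For $a'\ne a$, the value $\pi_{aa'}(X)$ is zero exactly when $X$ satisfies the implication $a\in X\Rightarrow a'\in X$.

**Lemma 7.** *For $a,a'\in[G]$, there is a real polynomial $g$ with $\deg g\le J$ and $\|g\|_1\le N^{2G}$ such that $|H_g(S_X)-\pi_{aa'}(X)|\le N^{-2G}$ for every admissible $S_X$.*

*Proof.* Expand $\Pi_{S_0}(r_a)/\Pi_{S_0}(\rho)=\sum_je_j(\rho-r_a)^j$. Then $|e_j|\le\mathsf p^j$. For $k<\kappa$, put
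$$
n_k=\sum_{j<\kappa-k}e_j(r_{a'}-r_a)^{j+k}.
$$
These numbers do not depend on $X$, and $|n_k|\le\mathsf p^G$.

Let $a\in X$ and $\Pi=\Pi_{S_X\setminus\{r_a\}}$. The polynomial $\Pi/\Pi_{S_0}$ has degree $\kappa-1$. Evaluating its Taylor expansion about $r_a$ at the point $r_{a'}$ gives
$$
\pi_{aa'}(X)=\sum_{k<\kappa}n_k\frac{\Pi^{(k)}(r_a)}{k!\,\Pi(r_a)}.\tag{16}
$$
On the other hand, $r_a$ is the only pole inside the $a$-th circle. So for any $g$,
$$
H_g^{a,k}(S_X)=N^{-k}(T\partial^kg)(r_a)\frac{\Pi^{(k)}(r_a)}{k!\,\Pi(r_a)}.\tag{17}
$$
The last fraction has modulus at most $\mathsf p^k$. If $a\notin X$, then $H_g^{a,k}(S_X)=0$.

Put $\phi_l=\varphi_a\zeta_a^l/l!$ and $m_l=T\phi_l(r_a)$. Then $|m_l|\le\mathsf p^{l+1}$. Also $m_0\ge\frac12$, since $m_0$ is within $\mathsf p/N$ of $1/\sin\theta_a$. Solve the triangular Toeplitz system
$$
\sum_{l=k}^{\kappa-1}m_{l-k}v_l=N^kn_k\qquad(0\le k<\kappa),
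$$
whose inverse matrix has entries at most $\mathsf p^G$. Let $g=\sum_{l<\kappa}v_l\phi_l$. Then $\|g\|_1\le(\mathsf pN)^G\le N^{2G}$.

We have $\phi_l\equiv_a\mathrm i(z_a-z)^l/l!$ and $\partial=-d/dz$. Hence $\partial^kg$ agrees with $\sum_{l\ge k}v_l\phi_{l-k}$ to order $K-k$ at $s_a$. For $k<\kappa$, Lemma 3(iii) therefore gives
$$
|(T\partial^kg)(r_a)-N^kn_k|\le(\mathsf pN)^GN^{-(K-G)/8}\le N^{-3G}.
$$
By (16) and (17), these terms reproduce $\pi_{aa'}(X)$ with error at most $GN^{-3G}$. Lemma 5(ii) applies to the terms with $k\ge\kappa$ and to all terms from the other circles. Their total is at most $\mathsf pN^{-3G}$. ∎

*Proof of Theorem 1.* We use the classical encoding of a clique as a selection in which each edge requires its endpoints [6, 8]. Trivial instances can be replaced by fixed nontrivial ones. So assume that $k_0\ge2$ and that the graph has at least $k_0$ vertices and $\binom{k_0}2$ edges.

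Number the vertices and then the edges consecutively by $1,\dots,G/2$. Assign to item $i$ the pair of indices $\{2i-1,2i\}$. Put
$$
\kappa=2k_0+2\binom{k_0}2,\qquad\gamma=(8G)^{-G},\qquad\Omega=4G/\gamma^2 .
$$
Every nonzero value of $|\pi_{aa'}|$ lies in $[\gamma,1/\gamma]$. For $|X|=\kappa$, define
$$
\Psi(X)=\sum_{v}2\pi_{2v,2v}+\Omega\sum_{e}\sum_{v\in e}\pi_{2e-1,\,2v}+\Omega^2\sum_i\big(\pi_{2i-1,2i}+\pi_{2i,2i-1}\big),
$$
where $v$, $e$ and $i$ run over vertices, edges and all items.

A factor of $\pi_{aa'}(X)$ is negative only when its index lies strictly between $a$ and $a'$. So the terms of the last sum are nonnegative. There are three cases.

* If $X$ splits a pair, then $\Psi(X)\ge\Omega^2\gamma-\Omega G/\gamma\ge4G$.
* Suppose that $X$ is a union of pairs and selects an edge without one of its endpoints. An even number of indices of $X$ lie strictly between any $2v$ and $2e-1$. So every term of the middle sum is nonnegative, and $\Psi(X)\ge\Omega\gamma\ge4G$.
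* Otherwise, $X$ selects $k'$ vertices and some edges between them, and $\Psi(X)=2k'$. Since $k_0+\binom{k_0}2$ items are selected, $k'\ge k_0$. Equality holds exactly when the selected items form a clique on $k_0$ vertices.

Thus $\min\Psi=2k_0$ if the graph has a clique of $k_0$ vertices, and $\min\Psi\ge2k_0+2$ otherwise.

The weights in $\Psi$ sum to at most $N^G$. By Lemma 7 and linearity, there is a polynomial $g_2$ with $\deg g_2\le J$, $\|g_2\|_1\le N^{3G}$ and $|H_{g_2}(S_X)-\Psi(X)|\le N^{-G}$. Put
$$
g=N^{3G+4}g_1+g_2,\qquad\hat H(S)=H_g(S)-N^{3G+4}H_* .
$$
For admissible sets, Lemma 6 gives $|\hat H(S_X)-\Psi(X)|\le\frac1{10}$. For all other sets, Lemmas 5(i) and 6 give $\hat H(S)\ge N^{3G+1}-\mathsf pN^{3G}>4G$. Hence
$$
\min_S\hat H(S)\le2k_0+\tfrac1{10}\qquad\text{or}\qquad\min_S\hat H(S)\ge2k_0+\tfrac{19}{10},\tag{18}
$$
according as the clique exists or not.

The construction is effective. The numbers $s_a$ and the points of $Z$ are roots of explicit integer polynomials. From them, $g$ and $H_*$ are obtained by truncated power series arithmetic, Hermite interpolation and the linear systems of Lemmas 6 and 7. These steps use polynomially many arithmetic operations. All intermediate values, reciprocals of divisors and inverse matrices are bounded by $2^{G^{O(1)}}$. So $g$ and $H_*$ can be computed to polynomially many digits in polynomial time.

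By Lemma 5(i), we may therefore replace $g$ and $H_*$ by rational approximations that change $\hat H$ by at most $\frac1{10}$. Write $g=e_0+e_1w+\partial b$ as in Lemma 2. Then $\Phi_b$ is an increasing affine function of $\hat H$, with computable rational coefficients.

Scale $b$ so that $|b_k|\le1$, and apply Theorem 2 with $\nu=N-\mu$. We obtain a positive definite Cauchy tensor $\mathcal A$ and rational numbers $\gamma_1'>0$ and $\gamma_0'$ such that
$$
\big|\gamma_1'\lambda_{\min}(\mathcal A)-\gamma_0'-\min_S\hat H(S)\big|\le\tfrac1{10}.
$$
By (18), the numbers $\lambda_0=(\gamma_0'+2k_0+1)/\gamma_1'$ and $\varepsilon_0=1/(2\gamma_1')$ separate the two cases. Finally, multiply the generators by a common denominator, and divide $\lambda_0$ and $\varepsilon_0$ by it. ∎

The PAM algorithm is applied to the multilinear model
$$
\min\big\{\mathcal A\mathbf{uvwz}-\alpha(\mathbf u^\top\mathbf w)(\mathbf v^\top\mathbf z):\ \|\mathbf u\|=\|\mathbf v\|=\|\mathbf w\|=\|\mathbf z\|=1\big\}.\tag{19}
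$$
For $\alpha\ge\|\mathcal A\|_F$, its optimal value is $\lambda_{\min}(\mathcal A)-\alpha$; see [4] and [3, Theorem 6].

**Corollary 1.** *Unless P = NP, none of the following tasks can be solved for all positive definite biquadratic Cauchy tensors with integer generators in time polynomial in the input length and $\log(1/\varepsilon)$:*

*(i) computing $\lambda_{\min}(\mathcal A)$ with absolute or relative error $\varepsilon$;*

*(ii) finding an $\varepsilon$-optimal solution of the BPP;*

*(iii) computing the optimal value of (19) with error $\varepsilon$, for a given rational $\alpha\ge\|\mathcal A\|_F$.*

*Proof.* The tensors in Theorem 1 satisfy $0<\lambda_{\min}(\mathcal A)\le\frac14$. With $\varepsilon=\varepsilon_0/2$, each task distinguishes the two cases of that theorem. ∎

## 7 Conclusions

We have proved that the spherical BPP is NP-hard for positive definite biquadratic Cauchy tensors. Thus an easy definiteness test, complete positivity and a description by $m+n$ numbers do not make the smallest M-eigenvalue easy to compute. Unless P = NP, no efficient choice of parameters or starting points turns PAM into a polynomial-time global solver of arbitrary precision on this class.

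Three questions remain open. First, our generators have polynomially many digits and our gap is exponentially small. Is the problem strongly NP-hard, or can relative error $\varepsilon$ be reached in time polynomial in the input length and $1/\varepsilon$? Second, the reduction uses the freedom to choose the generators, so it does not cover the Hilbert tensor with consecutive generators. Third, it uses the freedom to distribute zeros between two different factors, so the symmetric case of the question in [13] needs another idea.
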